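# Minimax estimation of functionals on sparsity classes under optimal allocation of precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate functionals of a vector $\theta\in\mathbb R^d$ whose coordinates are measured one at a time in Gaussian noise of known level. The statistician decides how a given expected amount of precision is shared among the coordinates. We show that, if the precisions are drawn at random from one universal distribution, every additive functional $\sum_j f_j(\theta_j)$ can be estimated on every solid class with a risk within a factor $C\log^2(ed)$ of the two-point lower bound. Neither convexity of the class nor regularity of the $f_j$ is needed, and the order of the factor is optimal. For $s$-sparse vectors, we find up to absolute constants the minimax rates for the linear functional, the quadratic functional, the $\ell_2$-norm and signal detection, under both randomized and sequential allocation. For the $\ell_2$-norm, the risks are $\sigma^2\log(es)\log(ed)$ and $\sigma^2\log(es)$ respectively, whereas deterministic allocation gives a risk polynomial in $s$.

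## 1. Introduction

Let $\theta\in\mathbb R^d$ be unknown. A measurement of coordinate $j$ with precision $t>0$ returns
$$
y=\theta_j+\sigma t^{-1/2}\xi ,
$$
where $\sigma>0$ is known and $\xi$ is a new independent standard normal variable. A *design* prescribes an almost surely finite sequence of such measurements. It is

- *fixed* if the coordinates and precisions are deterministic;
- *randomized* if they are drawn at random before any data are seen;
- *sequential* if they may also depend on earlier measurements.

Write $\tau_j$ for the total precision spent on coordinate $j$. For a class $\Theta\subseteq\mathbb R^d$, we impose the budget
$$
\sup_{\theta\in\Theta}\mathbf E_\theta\sum_{j=1}^d\tau_j\le d. \tag{1}
$$
The choice $\tau_j\equiv1$ gives the Gaussian sequence model. The minimax risk of a functional $T$ is
$$
R_T^{\bullet}(\Theta)=\inf\ \sup_{\theta\in\Theta}\mathbf E_\theta(\hat T-T(\theta))^2,\qquad \bullet\in\{\mathrm{fix},\mathrm{ran},\mathrm{seq}\},
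$$
where the infimum is over all estimators and all designs of the indicated type that satisfy (1). Our main examples are $L(\theta)=\sum_j\theta_j$, $Q(\theta)=\sum_j\theta_j^2$ and $\|\theta\|_2$. The main classes are $B_0(s)=\{\theta:\|\theta\|_0\le s\}$ and $B_q(r)=\{\theta:\|\theta\|_q\le r\}$. Unless stated otherwise, $c,C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

For a linear functional on a convex class, the minimax risk is determined by the hardest pair of points, that is, by a modulus of continuity [9, 13]. This principle fails on non-convex classes [3] and for nonlinear functionals [4, 15]. Collier, Comminges and Tsybakov [7] found the rates for $L$, $Q$ and $\|\theta\|_2$ on sparsity classes. For $L$ on $B_0(s)$, two points give $\sigma^2s$, but the risk is $\sigma^2s^2\log(1+d/s^2)$. Later work treats nonsmooth functionals [8], unequal deterministic variances [6] and general loadings [20]. In these results the precisions are given in advance.

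The choice of precisions has been studied for detection and support recovery by Haupt, Castro and Nowak [12] and by Castro [5], whose measurement model we use. Lee and Valiant [14] and Wang et al. [19] study sequential estimation of particular features of a population of coins or bandit arms. The idea of estimating a sum from randomly chosen precisions is the precision sampling of Andoni, Krauthgamer and Onak [1]. Our estimators combine it with the telescoping sums of multilevel Monte Carlo [10, 16]. A similar geometric allocation is known in property testing as Levin's work investment strategy [11].

We prove that randomizing the design restores the two-point principle, up to a factor $\log^2(ed)$, for all additive functionals on all solid classes. Thus, for these problems, the polynomial losses caused by non-convexity and nonlinearity can be removed without feedback or extra budget. We then determine the exact logarithmic factors for the problems of [7] on $B_0(s)$. Two of the resulting risks, divided by $\sigma^2$, are as follows.

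| | fixed | randomized | sequential |
|---|---|---|---|
| $L$ | $s^2\log(1+d/s^2)$ | $\min\{d,\ s\log(es)\log(ed/s)\}$ | $\min\{d,\ s\log(es)\}$ |
| $\ell_2$-norm | $s\log(1+d/s^2)$ if $s<\sqrt d$, otherwise $\sqrt d$ | $\log(es)\log(ed)$ | $\log(es)$ |

The first column is the result of [7]. It holds for the best fixed design too: at least half of the coordinates have $\tau_j\le2$, and the lower bounds of [7] apply to them. The factor $\log(es)$ in the other columns arises because precision spent on signals of one magnitude does not serve for other magnitudes. Lemma 2 makes this precise for arbitrary sequential designs.

The gains do not come from taking an expectation in (1). One may divide all precisions by 10, which multiplies $\sigma$ by $\sqrt{10}$, and abort if the total is about to exceed $d$. By Markov's inequality, this happens with probability at most $1/10$.

## 2. Minimax estimation of additive functionals

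A class $\Theta$ is *solid* if $\theta\in\Theta$ and $c_1,\dots,c_d\in[0,1]$ imply $(c_1\theta_1,\dots,c_d\theta_d)\in\Theta$. Examples are $B_0(s)$, all $B_q(r)$, Besov bodies, and any union of coordinate subspaces. A functional is *additive* if $T(\theta)=\sum_jf_j(\theta_j)$ for some real functions $f_j$. For $w\in(0,\infty)^d$, put
$$
\omega_w=\sup\Big\{|T(\theta)-T(\theta')|:\ \theta,\theta'\in\Theta,\ \sum_jw_j(\theta_j-\theta_j')^2\le\sigma^2\Big\}.
$$
We write $\omega$ when $w_j\equiv1$.

**Theorem 1.** *Let $\Theta$ be solid, let $T$ be additive, and let $w\in(0,\infty)^d$.*

*(i) Under any design such that $\mathbf E_\theta\tau_j\le w_j$ for all $j$ and $\theta\in\Theta$, every estimator has maximum risk at least $\omega_w^2/16$.*

*(ii) There is a randomized design with $\mathbf E\tau_j=w_j$, depending only on $d$ and $w$, and an estimator $\hat T$ such that*
$$
\sup_{\theta\in\Theta}\mathbf E_\theta(\hat T-T(\theta))^2\le C\log^2(ed)\,\omega_w^2 .
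$$

**Corollary 1.** *If, in addition, $\Theta$ and $T$ are invariant under permutations of the coordinates, then*
$$
\omega^2/16\le R_T^{\rm ran}(\Theta)\le C\log^2(ed)\,\omega^2 .
$$

All lower bounds are proved in Section 7, and all upper bounds in Section 8.

For $w_j\equiv1$, the design is the following. Let $K=\lceil\log(ed)\rceil$. Draw independent depths $N_j\in\{0,\dots,K\}$, and measure coordinate $j$ once with each of the precisions $t_0,\dots,t_{N_j}$, where
$$
\mathbf P(N_j\ge k)=4^{-k},\qquad t_k=\frac{4^k}{K+1},\qquad 0\le k\le K. \tag{2}
$$

This single design has the following consequences.

- For $\|\theta\|_1$ on $\mathbb R^d$, we have $\omega=\sigma\sqrt d$. The risk is at most $C\sigma^2d\log^2(ed)$, compared with $\sigma^2d^2/\log d$ in the sequence model [4].
- For $L$ on $B_q(r)$ with $0<q<1$, Hölder's inequality gives $\omega^2\le4\sigma^2(r/\sigma)^{2q/(2-q)}$. In the sparse zone of [7], the exponent of $r/\sigma$ is $2q$.
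- For $Q$ on any solid subset of $B_2(\kappa)$, we have $\omega\le2\sigma\kappa$. The term $\sigma^4d$ of the sequence model disappears.

The factor $\log^2(ed)$ cannot be replaced by one of smaller order. For $L$ on $B_0(s)$ with $s=\lceil\sqrt d\rceil$, we have $\omega^2\asymp\sigma^2s$, and the next theorem gives $R_L^{\rm ran}\asymp\sigma^2s\log^2(ed)$.

## 3. Minimax estimation of the linear functional

**Theorem 2.** *For all integers $1\le s\le d$ and all $\sigma>0$,*
$$
R_L^{\rm ran}(B_0(s))\asymp\sigma^2\min\{d,\ s\log(es)\log(ed/s)\},
$$
$$
R_L^{\rm seq}(B_0(s))\asymp\sigma^2\min\{d,\ s\log(es)\}.
$$

With a fixed design, sparsity stops being useful at $s\asymp\sqrt d$. Randomization moves this boundary to $d/(\log d\,\log\log d)$, and feedback moves it to $d/\log d$. Below that boundary, the sequential rate does not depend on $d$.

## 4. Minimax estimation of the quadratic functional

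As in [7], we add a bound on the $\ell_2$-norm.

**Theorem 3.** *For all integers $1\le s\le d$, all $\kappa,\sigma>0$ and $\bullet\in\{\mathrm{ran},\mathrm{seq}\}$,*
$$
R_Q^\bullet(B_0(s)\cap B_2(\kappa))\asymp\min\Big\{\kappa^4,\ \sigma^2\kappa^2\Big[\beta+\lambda\log\Big(1+\frac{\sigma^2s\lambda}{\kappa^2}\Big)\Big]\Big\},
$$
*where*
$$
(\beta,\lambda)=\Big(1,\ \log\frac{ed}{\min(\kappa^2/\sigma^2,\,s)}\Big)\ \text{ if }\bullet=\mathrm{ran},\qquad(\beta,\lambda)=\Big(\frac sd,\ 1\Big)\ \text{ if }\bullet=\mathrm{seq}.
$$

The term $\beta\sigma^2\kappa^2$ is the parametric error. In the sequential case it equals the error of an oracle that spreads the entire budget evenly over the support.

## 5. Minimax estimation of the $\ell_2$-norm and other symmetric norms

Set
$$
\psi^{\rm ran}=\sigma^2\log(es)\log(ed),\qquad\psi^{\rm seq}=\sigma^2\log(es).
$$

**Theorem 4.** *For all integers $1\le s\le d$, all $\sigma>0$ and $\bullet\in\{\mathrm{ran},\mathrm{seq}\}$, we have $R^\bullet_{\|\cdot\|_2}(B_0(s))\asymp\psi^\bullet$.*

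There is no elbow at $s=\sqrt d$. Even on the whole of $\mathbb R^d$, the risk $\sigma^2\sqrt d$ is replaced by a power of $\log d$.

A polylogarithmic bound holds for every *symmetric* norm $\mathcal N$, meaning a norm invariant under permutations and sign changes. Let $\mathrm{Lip}(\mathcal N)=\max_{\|u\|_2=1}\mathcal N(u)$, so that $\omega=\sigma\,\mathrm{Lip}(\mathcal N)$ on $\mathbb R^d$.

**Theorem 5.** *Under the design (2), there are estimators $\hat{\mathcal N}$ such that, for each $\theta\in\mathbb R^d$, with probability at least $4/5$,*
$$
|\hat{\mathcal N}-\mathcal N(\theta)|\le C\sigma\log^{5/2}(ed)\,\mathrm{Lip}(\mathcal N)\quad\text{for all symmetric norms }\mathcal N .
$$

For randomized designs this is optimal up to the logarithmic factor, by the argument of Section 7.2. We do not claim that the exponent $5/2$ is sharp. Symmetric norms are treated in the streaming model in [2].

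## 6. Consequences for signal detection

Consider testing $\theta=0$ against $\{\theta\in B_0(s):\|\theta\|_2\ge\rho\}$. Let $\mathcal R^\bullet(\rho)$ be the infimum of the sum of the type I error and the maximum type II error. The infimum is over all tests and all designs of type $\bullet$ that satisfy (1) on $B_0(s)$.

**Theorem 6.** *For every $\eta\in(0,1)$ there are $a_\eta,A_\eta>0$, depending only on $\eta$, such that for all $1\le s\le d$, $\sigma>0$ and $\bullet\in\{\mathrm{ran},\mathrm{seq}\}$,*
$$
\mathcal R^\bullet(a_\eta\sqrt{\psi^\bullet})\ge1-\eta,\qquad\mathcal R^\bullet(A_\eta\sqrt{\psi^\bullet})\le\eta .
$$

For signals with $s$ entries of a common magnitude, the sequential lower bound of [5] corresponds to $\rho\asymp\sigma$. Theorem 6 shows that allowing arbitrary magnitudes multiplies this radius by a factor of order $\sqrt{\log(es)}$.

## 7. Proofs of the lower bounds

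From now on we take $\sigma=1$, by rescaling.

### 7.1. General tools

Let $Y_j$ be the sum of the products $ty$ over all measurements of coordinate $j$, and put
$$
\Lambda_j(x)=\exp(xY_j-x^2\tau_j/2).
$$
The law $\mathbf P_\theta$ of the whole record has density $\prod_j\Lambda_j(\theta_j)$ with respect to $\mathbf P_0$. The chain rule gives
$$
\mathrm{KL}(\mathbf P_\theta,\mathbf P_{\theta'})=\frac12\sum_j(\theta_j-\theta_j')^2\,\mathbf E_\theta\tau_j. \tag{3}
$$

We use Le Cam's bound [17, Chapter 2] in the following form. Suppose that $T$ is constant under each of two priors, that the two values differ by $\Delta$, and that the two laws of the data are within total variation distance $1/2$. Then, under one of the priors, the error is at least $\Delta/2$ with probability at least $1/4$. In particular, the maximum risk is at least $\Delta^2/16$. By Pinsker's inequality, $\mathrm{KL}\le1/2$ suffices.

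The first lemma handles bounded $s$.

**Lemma 1.** *Let $\lambda=\log(ed)$ for randomized designs and $\lambda=1$ for sequential ones. For every $\eta>0$ there is $a>0$, depending only on $\eta$, such that $\mu^2\le a\lambda$ and $\mathbf E_0\sum_j\tau_j\le d$ imply*
$$
\mathrm{TV}\Big(\mathbf P_0,\ \frac1d\sum_j\mathbf P_{\mu e_j}\Big)\le\eta .
$$

*Proof.* In the sequential case, (3) and convexity bound the KL divergence by $\mu^2/2$.

In the randomized case, the distance equals $\frac12\mathbf E_0|d^{-1}\sum_j(\Lambda_j(\mu)-1)|$. The indices with $\tau_j>A$ contribute at most $1/A$. Given the design, the other summands are independent and centered. If $Aa\le1$, each has variance at most $e^{A\mu^2}-1\le Aa\,ed$. The distance is therefore at most $1/A+\sqrt{eAa}$. Choose $A$ large and then $a$ small. ∎

We now define the main priors. Let $\mu_1,\dots,\mu_K>0$ satisfy $\mu_{k+1}=\mu_k/2$. Let $n_k>0$ with $\sum_kn_k\le d/2$, and let $\varepsilon_k\in[0,1]$.

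Under $\Pi_1$, the coordinates are i.i.d., with $|\theta_j|=\mu_k$ with probability $p_k=n_k/d$ and $\theta_j=0$ otherwise. The prior $\Pi_0$ is obtained by replacing $p_k$ with $(1-\varepsilon_k)p_k$. In the *positive* version all signs are positive, and in the *symmetric* version they are independent and uniform. Put
$$
M=\max_k\varepsilon_k^2n_k\mu_k^2,\qquad H=\begin{cases}\sum_k\varepsilon_kn_k\mu_k&\text{in the positive version},\\0&\text{in the symmetric version}.\end{cases}
$$
Denote by $\mathbb P_i$ the law of the record under $\Pi_i$.

**Lemma 2.** *If $\sum_j\tau_j\le Ad$ surely, then*
$$
\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le CA\Big(\frac M{\lambda_*}+\frac{H^2}d\Big), \tag{4}
$$
*where $\lambda_*=\log(ed/\max_kn_k)$ for randomized designs and $\lambda_*=1$ for sequential ones.*

*Proof. Reduction to one coordinate.* Let $D_{ij}$ be the average of $\Lambda_j(\theta_j)$ over $\theta_j$ drawn from $\Pi_i$, with the data held fixed. Then $\mathbb P_i$ has density $\prod_jD_{ij}$. Let $\mathbf E^{(j)}$ denote expectation when $\theta_j=0$ and the other coordinates follow $\Pi_0$. Using $\mathbf E^{(j)}D_{ij}=1$ and $\log x\le x-1$, we get
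$$
\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\sum_j\mathbf E^{(j)}\Big[D_{0j}\log\frac{D_{0j}}{D_{1j}}\Big]\le\sum_j\mathbf E^{(j)}\frac{(D_{1j}-D_{0j})^2}{D_{1j}} .
$$
Since $D_{0j}\ge1/2$, we also have $\sum_j\mathbf E^{(j)}\tau_j\le2\sum_j\mathbf E_{\mathbb P_0}\tau_j\le2Ad$.

Fix $j$ and drop it from the notation. It remains to prove
$$
\mathbf E\frac{(D_1-D_0)^2}{D_1}\lesssim\Big(\frac M{d\lambda_*}+\frac{H^2}{d^2}\Big)\mathbf E\tau. \tag{5}
$$
Let $G_k$ be $\Lambda(\mu_k)$ or $(\Lambda(\mu_k)+\Lambda(-\mu_k))/2$, according to the version, and let $\delta_k=\varepsilon_kp_k$. Then
$$
D_1-D_0=\sum_k\delta_k(G_k-1),\qquad D_1\ge\frac12+\sum_kp_kG_k,\qquad\delta_k\le\frac{\sqrt{Mp_k/d}}{\mu_k}.
$$
Suppose that $G_k-1=a_k+b_k$ with $|b_k|\le G_k+1$. Then $\sum_kp_k|b_k|\le D_1$, and the Cauchy–Schwarz inequality yields
$$
\frac{(D_1-D_0)^2}{D_1}\le4\Big(\sum_k\delta_ka_k\Big)^2+\frac{2M}d\sum_k\frac{|b_k|}{\mu_k^2}. \tag{6}
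$$

*Sequential designs.* Take $b_k=(G_k-3)_+$, so that $|a_k|\le2$.

Realize the noise of each measurement of precision $t$ as the normalized increment of one Brownian motion over the next time interval of length $t$. Then $Y$ and $\tau$ are the terminal values of continuous processes. Since $\theta_j=0$, the first process is a martingale whose quadratic variation is the second. In particular, $V=Y^2+\tau$ satisfies $\mathbf EV=2\mathbf E\tau$.

In the positive version, $|a_k|\lesssim\mu_k\sqrt V$, and hence $|\sum_k\delta_ka_k|\lesssim H\sqrt V/d$. In the symmetric version, $|a_k|\lesssim\min(1,\mu_k^2V)$, and hence
$$
\Big|\sum_k\delta_ka_k\Big|\lesssim\sqrt{M/d}\,\sum_k\min(\mu_k^{-1},\mu_kV)\lesssim\sqrt{MV/d}.
$$
This bounds the first term of (6) as required.

For the second term, let $\chi$ be the convex $C^1$ function that vanishes on $[0,2]$ and has $\chi''=\mathbf 1_{[2,3]}$. Then $\chi(x)\ge(x-3)_+$. The process $\Lambda(\mu_k)$ is a square-integrable martingale, so Itô's formula gives
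$$
\mathbf E(\Lambda(\mu_k)-3)_+\le\frac92\,\mu_k^2\ \mathbf E\int\mathbf 1\{2\le\Lambda(\mu_k)\le3\}\,d\tau ,
$$
where the integrand is evaluated along the path.

At any state $(\tau,Y)=(t,y)$, at most three of these indicators are nonzero. To see this, suppose that $\log2\le\mu y-\mu^2t/2\le\log3$. If $\mu t\le y$, then $\log2\le\mu y\le2\log3$, which holds for at most two of the $\mu_k$. Otherwise $y<\mu t<2y$, which holds for at most one.

The same argument applies to the $-\mu_k$. By convexity of the positive part, in both versions
$$
\sum_k\mu_k^{-2}\,\mathbf Eb_k\le\frac{27}2\,\mathbf E\tau .
$$
This proves (5).

*Randomized designs.* Condition on $\tau=t$, so that $Y\sim N(0,t)$, and write $x_k=\mu_k^2t$. Take $a_k=0$ if $x_k>\lambda_*/2$, and $b_k=0$ otherwise. Since $\mathbf E|b_k|\le2$, summing a geometric series gives $\sum_k\mu_k^{-2}\mathbf E|b_k|\lesssim t/\lambda_*$.

If $x_k\le\lambda_*/2$, then $\mathbf Ea_k^2$ equals $e^{x_k}-1\le x_k+x_k^2e^{x_k}$ in the positive version, and $\cosh x_k-1\le x_k^2e^{x_k}$ in the symmetric one. As $\max_kp_k=e^{1-\lambda_*}$, Minkowski's inequality gives
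$$
\Big\|\sum_k\delta_ka_k\Big\|_{L^2}\lesssim\frac{H\sqrt t}d+\sqrt{\frac{Mt}d}\,e^{-\lambda_*/4}\sum_{k:\,x_k\le\lambda_*/2}\sqrt{x_k}\lesssim\frac{H\sqrt t}d+\sqrt{\frac{Mt}{d\lambda_*}} .
$$
Again (5) follows. ∎

**Lemma 3.** *Suppose that $\Pi_0(\Theta),\Pi_1(\Theta)\ge0.98$, that the prior means of $T$ differ by $\Delta>0$, and that both prior variances are at most $\Delta^2/1600$. If the right side of (4) with $A=100$ is at most $1/2$, then $R_T^\bullet(\Theta)\ge\Delta^2/100$.*

*Proof.* Take a design satisfying (1) and an estimator with maximum risk $R$. Stop the design just before its total precision would exceed $100d$. This preserves its type. For $\theta\in\Theta$, it changes the record with probability at most $0.01$.

Select the prior whose mean is nearer to $\hat T$. By Chebyshev's inequality, each error probability is at most $0.04+16R/\Delta^2$. By Lemma 2 and Pinsker's inequality, the two error probabilities sum to at least $1/2$. ∎

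### 7.2. Proof of the lower bounds in Theorem 1 and Corollary 1

For any pair in the definition of $\omega_w$, the divergence (3) is at most $1/2$. This proves Theorem 1(i).

For the corollary, let $\|\theta-\theta'\|_2\le1$ and fix a randomized design. The average of (3) over all simultaneous permutations of $\theta$ and $\theta'$ is at most $1/2$. Apply Le Cam's bound to a permutation for which (3) is at most $1/2$. This argument does not use additivity. ∎

### 7.3. Proof of the lower bounds in Theorem 2

Let $\lambda=\log(ed/s)$ for randomized designs and $\lambda=1$ for sequential ones. If $s$ is below an absolute constant $s_0$, Lemma 1 gives a risk of at least $c\lambda$, which suffices.

For $s\ge s_0$, use the positive priors with
$$
K=\lceil\tfrac12\log_4s\rceil,\qquad n_k=n=\frac s{100K},\qquad\varepsilon_k=2^{k-K},\qquad\mu_k=2^{K-k}\sqrt{M/n},
$$
where $M=c_0\min\{\lambda,\ d/(K^2n)\}$. The means of $L$ differ by $\Delta=H=K\sqrt{Mn}$. For small $c_0$, the bound (4) with $A=100$ is at most $1/2$.

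Markov's inequality gives $\Pi_i(B_0(s))\ge0.99$. The prior variances are at most $\sum_kn\mu_k^2\le4^KM\le4\sqrt s\,M$, which is below $\Delta^2/1600$ if $s_0$ is large. Lemma 3 applies, and $\Delta^2\asymp\min\{sK\lambda,d\}$. ∎

### 7.4. Proof of the lower bounds in Theorem 3

*The parametric term.* In the randomized case, take $\theta=\kappa e_j$ with $\mathbf E\tau_j\le1$. In the sequential case, let $\theta$ have $s$ entries equal to $\kappa/\sqrt s$ and the rest zero. Put $\theta'=(1-\gamma)\theta$ with $\gamma=\min(1,\sqrt\beta/\kappa)$. Then (3) is at most $1/2$, and $Q(\theta)-Q(\theta')\ge\gamma\kappa^2$. The risk is therefore at least $c\min(\kappa^4,\beta\kappa^2)$.

*The logarithmic term.* Let $\lambda_s=\log(ed/s)$ for randomized designs and $\lambda_s=1$ for sequential ones. With $u=\kappa^2/\lambda_s$, we claim that
$$
R_Q^\bullet(B_0(s)\cap B_2(\kappa))\gtrsim\lambda_s^2\min\{u^2,\ u\log(1+s/u)\}. \tag{7}
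$$
Let $s_0$ be a large absolute constant. For $s<s_0$, Lemma 1 gives the bound $c\lambda_s^2\min(u,1)^2$, which suffices.

Let $s\ge s_0$. The right side of (7) is of order $\lambda_s^2s$ for all $u\ge s/s_0$. By monotonicity in $\kappa$, we may therefore assume that $v=\max(u,1)\le s/s_0$. Use the symmetric priors with
$$
K=1+\lfloor\tfrac12\log_4(s/v)\rfloor,\qquad n_k=\frac{s\,4^{k-K}}{200},\qquad n_k\mu_k^2=q=\frac{\kappa^2}{100K},
$$
and $\varepsilon_k^2=\varepsilon^2=c_0\min(1,K/u)$.

Then $M\le c_0\lambda_s$, so (4) with $A=100$ is at most $1/2$ for small $c_0$. By Markov's inequality, both priors give mass at least $0.98$ to the class. The means of $Q$ differ by $\Delta=\varepsilon Kq$, and the variances are at most $\sum_kn_k\mu_k^4\le2q^2/n_1$. Since
$$
\varepsilon^2n_1\ge c_0\sqrt{s/v}\,/200,
$$
the variance condition of Lemma 3 holds if $s_0$ is large. Finally, $\Delta^2\asymp\lambda_s^2\min(u^2,uK)$, which proves (7).

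This settles the sequential case. It also settles the randomized case if $\kappa^2\ge s$, or if $\kappa\le1$, where (7) is of order $\kappa^4$.

If $1<\kappa^2<s$, apply (7) with $s'=\lceil\kappa\sqrt s\rceil\le s$. We have $\lambda_{s'}\gtrsim\log(ed/\kappa^2)=\lambda$ and
$$
\log(1+s'\lambda_{s'}/\kappa^2)\ge\tfrac12\log(1+s\lambda_{s'}/\kappa^2)\gtrsim\log(1+s\lambda/\kappa^2).\qquad∎
$$

### 7.5. Proof of the lower bounds in Theorems 4 and 6

Let $\lambda$ be as in Lemma 1, so that $\psi^\bullet=\lambda\log(es)$. For $s$ below a constant $s_0(\eta)$, that lemma proves the lower bound in Theorem 6.

For larger $s$, use the symmetric priors with
$$
K=1+\lfloor\tfrac14\log_4s\rfloor,\qquad n_k=\sqrt s\,4^{k-K},\qquad n_k\mu_k^2=a\lambda,\qquad\varepsilon_k=1 .
$$
Then $\Pi_0$ is the point mass at zero, $\lambda_*\ge\lambda/2$ and $n_1\ge s^{1/4}$. By the Markov and Chebyshev inequalities,
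$$
\Pi_1\big(\|\theta\|_0\le s,\ Q(\theta)\ge aK\lambda/2\big)\ge1-Cs^{-1/4}.
$$
Stop the design at budget $Ad$, as in Lemma 3. Lemma 2 and Pinsker's inequality give
$$
\mathcal R^\bullet\big(\sqrt{aK\lambda/2}\big)\ge1-2/A-Cs^{-1/4}-C\sqrt{Aa}.
$$
Choose $A$ and $s_0$ large, and then $a$ small. Since $K\asymp\log(es)$, the lower bound in Theorem 6 follows.

Thresholding at $\rho/2$ an estimator of the norm shows that
$$
\mathcal R^\bullet(\rho)\le8R^\bullet_{\|\cdot\|_2}(B_0(s))/\rho^2. \tag{8}
$$
This yields the lower bound in Theorem 4. ∎

## 8. Proofs of the upper bounds

In the analysis, we imagine that the measurements of all levels have been generated, independently of the depths $N_j$. The estimators use only those of levels $k\le N_j$.

### 8.1. Proof of Theorem 1(ii)

Rescaling the coordinates preserves solidity and additivity, so we take $w_j\equiv1$ and use the design (2). If $\omega=\infty$ there is nothing to prove, and if $\omega=0$ then $T$ is constant on $\Theta$. Otherwise we normalize $T$ so that $\omega=1$.

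*Step 1: splitting the modulus among the coordinates.* The projection $I_j$ of $\Theta$ on coordinate $j$ is an interval containing $0$. Write $[0,x]$ for the segment between $0$ and $x$, whatever the sign of $x$. For $x\in I_j$, set
$$
\varphi_j(x)=\frac1d+\sup_{u,v\in[0,x]}\big\{|f_j(u)-f_j(v)|-(u-v)^2\big\}.
$$

For $\theta\in\Theta$, the box $\prod_j[0,\theta_j]$ is a convex subset of $\Theta$. Take $u,v$ in this box. Exchange $u_j$ and $v_j$ whenever $f_j(u_j)<f_j(v_j)$, and cut the segment between the resulting points into pieces of length at most 1. This gives
$$
\sum_j|f_j(u_j)-f_j(v_j)|\le1+\|u-v\|_2\le\tfrac54+\|u-v\|_2^2 .
$$
Consequently,
$$
\sum_j\varphi_j(\theta_j)\le3\quad\text{for all }\theta\in\Theta, \tag{9}
$$
and $1/d\le\varphi_j\le3$ on $I_j$.

Now fix $j$ and drop it from the notation. For $u,v\in I$ and $\Phi=\max(\varphi(u),\varphi(v))$, we have
$$
|f(u)-f(v)|\le4\Phi+2\sqrt\Phi\,|u-v|. \tag{10}
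$$
Indeed, cut the segment between $u$ and $v$ at zero if necessary, and then into pieces of length at most $\sqrt\Phi$. At most $2+|u-v|/\sqrt\Phi$ pieces are needed, and $f$ changes by at most $2\Phi$ across each.

*Step 2: a penalized estimator at each level.* Let $y_k=\theta+\xi_k/\sqrt{t_k}$ be the measurement of level $k$. Define
$$
\mathrm{pen}(x)=4\log(d\varphi(x))\in[0,\,4\log(3d)].
$$
Let $\hat\theta_k$ be the first rational point of $I$, in a fixed enumeration, at which $t_k(y_k-x)^2+\mathrm{pen}(x)$ is less than its infimum over $I$ plus 1. Such a point exists because $\varphi$ does not increase as $x$ moves toward zero. As $\hat\theta_k$ takes countably many values, no measurability of $f$ is needed.

Comparison with $x=\theta$ gives
$$
\varphi(\hat\theta_k)\le\varphi(\theta)\,e^{(\xi_k^2+1)/4}. \tag{11}
$$
Next, put $P(t)=\inf_{x\in I}\{t(\theta-x)^2+\mathrm{pen}(x)\}$. This function is nondecreasing, with values in $[0,4\log(3d)]$. From the inequalities
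$$
\tfrac12t_k(\theta-x)^2-\xi_k^2\le t_k(y_k-x)^2\le2t_k(\theta-x)^2+2\xi_k^2
$$
we obtain
$$
\tfrac14t_k(\hat\theta_k-\theta)^2+P(t_k/4)\le\tfrac12t_k(\hat\theta_k-\theta)^2+\mathrm{pen}(\hat\theta_k)\le P(2t_k)+3\xi_k^2+1 .
$$
Hence the deterministic numbers $g_k=1+P(4t_k)-P(t_k/4)$ satisfy
$$
t_k(\hat\theta_k-\theta)^2\le4g_k+12\xi_k^2,\qquad\sum_{k=0}^Kg_k\lesssim K. \tag{12}
$$
The second bound follows by telescoping. Thus the penalty costs $\log(ed)$ once in total, instead of once at each level.

*Step 3: combining the levels.* For $1\le k\le K$, let $\Phi_k=\max(\varphi(\hat\theta_k),\varphi(\hat\theta_{k-1}))$. Let $W_k$ be the difference $f(\hat\theta_k)-f(\hat\theta_{k-1})$, clipped at $\pm2\sqrt{\Phi_k}\,|\hat\theta_k-\hat\theta_{k-1}|$. By (10), clipping changes it by at most $4\Phi_k$. Define
$$
Z=f(\hat\theta_0)+\sum_{k=1}^N4^kW_k,\qquad\hat T=\sum_jZ_j .
$$

Write $\varphi=\varphi(\theta)$. Since $\mathbf E[(1+\xi^2)e^{\xi^2/4}]<\infty$, (10)–(12) give
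$$
|\mathbf EZ-f(\theta)|\le\mathbf E|f(\hat\theta_K)-f(\theta)|+4\sum_k\mathbf E\Phi_k\lesssim\sqrt{\varphi g_K/t_K}+K\varphi\lesssim K\varphi .
$$
The last step uses $g_K/t_K\lesssim K^24^{-K}\lesssim1/d\le\varphi$.

The same inequalities, together with the bound $\varphi(\cdot)\le3$, give
$$
\mathbf E(f(\hat\theta_0)-f(\theta))^2\lesssim\varphi+\varphi g_0/t_0\lesssim K^2\varphi,\qquad4^k\,\mathbf EW_k^2\lesssim K\varphi\,(g_k+g_{k-1}).
$$
Since $4^{\min(k,l)}=2^{k+l}2^{-|k-l|}$,
$$
\mathbf E\Big(\sum_{k=1}^N4^kW_k\Big)^2=\sum_{k,l}4^{\min(k,l)}\,\mathbf E[W_kW_l]\le3\sum_k4^k\,\mathbf EW_k^2\lesssim K^2\varphi .
$$
So $\mathrm{Var}(Z)\lesssim K^2\varphi$. The $Z_j$ are independent. By (9), both the squared bias and the variance of $\hat T$ are at most $CK^2$. ∎

### 8.2. Estimators for sparse vectors

The exact rates require a second construction. It has an integer parameter $K\ge1$ and a real parameter $m$ such that
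$$
\log(ed/s)\le m\le\log(ed/s)+K. \tag{13}
$$
Let $(\beta,\lambda)=(1,m)$ in the randomized case and $(\beta,\lambda)=(s/d,1)$ in the sequential case. For $k\ge0$, put
$$
\alpha=e^{-2m},\qquad t_k=4^k/K,\qquad p_k=4^{-k}\min(1,2^{K-k}).
$$
Then $p_kt_k\le1/K$ and $\sum_kp_kt_k\le3$.

The coordinates are treated independently. Fix one of them, with value $\theta$, and let $x_k=\sqrt{t_k}\,\theta$. Draw a depth $N$ with $\mathbf P(N\ge k)=p_k$.

*The tests.* At level $k$, we use measurements of precision $t_k$, multiplied by $\sqrt{t_k}$ so that they have law $N(x_k,1)$.

- The randomized test takes one measurement, and *flags* the coordinate if its absolute value exceeds $3\sqrt m$.
- The sequential test takes up to $\lceil m\rceil$ measurements. It stops without a flag as soon as their running mean lies in $[-3,3]$, and it flags the coordinate if this never happens.

We use the bound $\mathbf P(|\xi|>u)\le e^{-u^2/2}$. If $x_k^2\le\lambda$, either test flags with probability at most $\alpha$, and the sequential test takes at most two measurements on average. If $x_k^2\ge36\lambda$, either test fails to flag with probability at most $\sum_{i\ge1}e^{-ix_k^2/8}\le2e^{-x_k^2/8}$. The first flagged level $J$ therefore satisfies
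$$
\mathbf P(J=k)\le\alpha\ \text{ if }x_k^2\le\lambda,\qquad\mathbf P(J\ge k)\le Ce^{-x_k^2/(32\lambda)}\ \text{ if }k\ge1. \tag{14}
$$
As the $x_k$ form a geometric sequence,
$$
\sum_{k\ge1}|x_k|^r\,\mathbf P(J\ge k)\lesssim\lambda^{r/2}e^{-\theta^2/(16K\lambda)},\qquad r=2,3. \tag{15}
$$

*The estimators.* Let $z_k$ be a further measurement of precision $t_k'$, where $t_0'=1/\beta\ge t_0$ and $t_k'=t_k$ for $k\ge1$. Set
$$
Z^L=\frac{z_J}{p_J}\,\mathbf 1\{J\le\min(N,K)\},\qquad Z^Q=\frac{z_J^2-1/t_J'}{p_J}\,\mathbf 1\{J\le N\}.
$$
Let $\hat L$ and $\hat Q$ be the sums of these quantities over the coordinates. The randomized design makes all measurements of levels $k\le N$. The sequential design runs the tests up to level $\min(J,N)$, and takes $z_J$ only if $J\le N$.

**Proposition 1.** *Under (13), for every $\theta\in B_0(s)$, the expected total precision is at most $Cd$, and*
$$
\mathbf E_\theta(\hat L-L(\theta))^2\lesssim K\lambda\,\big(s+s^24^{-K}+d\alpha K\big), \tag{16}
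$$
$$
\mathbf E_\theta(\hat Q-Q(\theta))^2\lesssim\beta Q(\theta)+K\lambda\min\{Q(\theta),sK\lambda\}+K^2\lambda^2\big(s4^{-K}+d\alpha\big). \tag{17}
$$

*Proof. Budget.* The randomized design spends at most 7 per coordinate on average.

In the sequential design, the tests with $x_k^2\le1$ and the measurements $z_k$ with $k\ge1$ cost at most 9 per coordinate. By (14), the other tests cost at most
$$
\frac{2m}K\sum_{k:\,x_k^2>1}\mathbf P(J\ge k)\lesssim\frac mK
$$
for each nonzero coordinate. By (13), $sm/K\le s\log(ed/s)+s\le2d$. Finally, the measurements $z_0$ cost at most $(s+d\alpha)d/s\le2d$ in total.

*Linear functional.* For one coordinate, (14) bounds the absolute bias by $|\theta|\,\mathbf P(J>K)\lesssim2^{-K}\sqrt{K\lambda}$. The bias vanishes if $\theta=0$. Since $p_kt_k=1/K$ for $k\le K$,
$$
\mathbf E(Z^L-\theta)^2\le\beta\,\mathbf P(J=0)+2\theta^2\,\mathbf P(J\ge1)+2K\sum_{k=1}^K(x_k^2+1)\,\mathbf P(J=k).
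$$
Split the sum according to whether $x_k^2\le\lambda$, and note that $\theta^2=Kx_1^2/4$. By (14) and (15), the right side is at most $CK\lambda\,\mathbf 1\{\theta\ne0\}+CK^2\lambda\alpha$. Summing the biases and the variances gives (16).

*Quadratic functional.* If $\theta\ne0$, then $J<\infty$ almost surely. Hence $\mathbf EZ^Q=\theta^2\,\mathbf P(J<\infty)=\theta^2$ for all $\theta$. Moreover,
$$
\mathrm{Var}(Z^Q)\le(4\beta\theta^2+2\beta^2)\,\mathbf P(J=0)+2\theta^4\,\mathbf P(J\ge1)+2\sum_{k\ge1}\frac{x_k^4+4x_k^2+2}{t_k^2p_k}\,\mathbf P(J=k).
$$

If $x_0^2>\lambda$, then $\beta\le\theta^2$. Otherwise $\mathbf P(J=0)\le\alpha$. So the first term is at most $6\beta\theta^2+2\alpha$. By (15), the second term is at most $CK\lambda\min(\theta^2,K\lambda)$.

In the last sum, the levels with $x_k^2\le\lambda$ contribute at most $C\alpha K^2\lambda^2\sum_k2^{-k}$. The other levels exist only if $\theta\neq0$. For them, the fraction is at most
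$$
7K\theta^2x_k^2(1+2^{k-K})=7K\big(\theta^2x_k^2+|\theta|\,|x_k|^3/\sqrt{t_K}\big).
$$
By (15), their contribution is at most
$$
CK\lambda\,(\theta^2+\lambda/t_K)\,e^{-\theta^2/(16K\lambda)}\lesssim K\lambda\min(\theta^2,K\lambda)+K^2\lambda^24^{-K}.
$$
Summing over the coordinates gives (17). ∎

To satisfy (1), divide all precisions by the absolute constant $C$ of the budget bound. This is the same as running the construction at noise level $\sqrt C\sigma$. It changes the rates in Theorems 2–4 by absolute factors only.

### 8.3. Proof of the upper bounds in Theorem 2

The uniform design and the sum of the observations have risk $d$. Take $K=\lceil\log(es)\rceil$ and $m=\log(ed/s)$. If $sK>d$, the claimed rates are of order $d$. Otherwise $d\alpha K\le s^2K/d\le s$ and $4^K\ge s$, so (16) is at most $CsK\lambda$. Use the better of the two procedures. ∎

### 8.4. Proof of the upper bounds in Theorem 3

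The zero estimator has risk at most $\kappa^4$, which suffices if $\kappa\le1$. For $\kappa>1$, take
$$
\nu=\min(\kappa^2,s),\qquad m=\log(ed/\nu),\qquad K=\lceil\log(e+s\lambda/\kappa^2)\rceil .
$$
Then (13) holds, $\lambda\le m$ and $K\lesssim m$. Put $b=\min(\kappa^2,s\lambda)$. Since $K\le2$ when $\kappa^2>s\lambda$, we have $\min(\kappa^2,sK\lambda)\le2b$. Also,
$$
sK\lambda4^{-K}\lesssim s\lambda e^{-K}\le b,\qquad d\alpha K\lambda\lesssim\nu m^2e^{-m}\lesssim b .
$$
Thus (17) is at most $C(\beta\kappa^2+\lambda Kb)$. Finally, $Kb\asymp\kappa^2\log(1+s\lambda/\kappa^2)$. The better of $\hat Q$ and the zero estimator attains the rate. ∎

### 8.5. Proof of the upper bounds in Theorems 4 and 6

Take $K=\lceil\log(es)\rceil$ and $m=\log(ed)$. Then (13) holds and $K\lambda\asymp\psi^\bullet$. Writing $Q=Q(\theta)$, we get from (17)
$$
\mathbf E_\theta(\hat Q-Q)^2\lesssim\psi^\bullet Q+(\psi^\bullet)^2 .
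$$
Following [7], estimate the norm by $(\hat Q_+)^{1/2}$. Its squared error is at most $\min\{|\hat Q-Q|,\ (\hat Q-Q)^2/Q\}$. Use the first bound if $Q\le\psi^\bullet$ and the second otherwise. This proves Theorem 4, and (8) then proves Theorem 6. ∎

### 8.6. Proof of Theorem 5

We need a standard maximal inequality. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, and let $\mathcal A$ be a class of subsets of $\{1,\dots,n\}$ with VC dimension at most 2. Then
$$
\mathbf E\max_{A\in\mathcal A}\Big(\sum_{j\in A}\zeta_j\Big)^2\le C\sum_j\mathbf E\zeta_j^2. \tag{18}
$$
It follows from symmetrization, Dudley's inequality and the uniform entropy bound for VC classes [18, Sections 2.2, 2.3 and 2.6].

*Sums of the largest entries.* Let $y_{jk}$ be the measurements of the design (2). Put
$$
h_k=3\sqrt{K/t_k}\lesssim K2^{-k},\qquad a_{jk}=\max_{l\le k}\,(|y_{jl}|-h_l)_+ .
$$
With probability at least $0.9$, we have $|y_{jk}-\theta_j|\le h_k$ for all $j$ and $k$. Condition on measurements with this property, so that only the depths remain random. Then $|\theta_j|-2h_k\le a_{jk}\le|\theta_j|$.

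For $u\ge0$, let $r_{jk}(u)=(a_{jk}-u)_+-(a_{j,k-1}-u)_+\ge0$, and define
$$
Z_j(u)=(a_{j0}-u)_++\sum_{k=1}^{N_j}4^kr_{jk}(u),\qquad\hat S_i=\inf_{u\ge0}\Big\{iu+\sum_jZ_j(u)\Big\}.
$$
For the analysis, number the coordinates so that $|\theta_1|\ge\dots\ge|\theta_d|$. Let
$$
S_i=\sum_{j\le i}|\theta_j|,\qquad\eta_i=\sup_{u\ge0}\Big|\sum_{j\le i}\big(Z_j(u)-(|\theta_j|-u)_+\big)\Big| .
$$
Since $Z_j\ge0$, we have $\hat S_i\ge S_i-\eta_i$. At $u=|\theta_i|$, all $Z_j(u)$ with $j>i$ vanish, so $\hat S_i\le S_i+\eta_i$.

The variables $\zeta_{jk}=4^k\mathbf 1\{N_j\ge k\}-1$ are centered and independent over $j$, with variance at most $4^k$. We have
$$
\eta_i\le2ih_K+\sum_{k=1}^K\sup_u\Big|\sum_{j\le i}\zeta_{jk}r_{jk}(u)\Big|,
$$
$$
r_{jk}(u)=\int_0^{2h_{k-1}}\mathbf 1\{v<a_{jk}-a_{j,k-1}\}\,\mathbf 1\{a_{jk}>u+v\}\,dv .
$$
Fix $k$ and $v$. The sets $\{j\le i:a_{jk}>u+v\}$, indexed by $(i,u)$, are traces of planar quadrants, so their VC dimension is at most 2. Using (18), Minkowski's inequality and $h_K\lesssim d^{-1/2}$, we obtain for $n\le d$
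$$
\Big\|\max_{i\le n}\eta_i\Big\|_{L^2}\lesssim\sqrt n\,\Big(1+\sum_{k=1}^K2^kh_{k-1}\Big)\lesssim K^2\sqrt n. \tag{19}
$$

*From these sums to norms.* Let $\mathcal B$ be the set of nonnegative nonincreasing vectors in the dual unit ball of $\mathcal N$. Every $b\in\mathcal B$ satisfies $\|b\|_2\le\mathrm{Lip}(\mathcal N)$. With $b_{d+1}=0$,
$$
\mathcal N(\theta)=\sup_{b\in\mathcal B}\sum_i(b_i-b_{i+1})S_i .
$$
Define $\hat{\mathcal N}$ by substituting $\hat S_i$ for $S_i$.

Let $\bar\eta_l$ be the maximum of $\eta_i$ over $2^l\le i<2^{l+1}$, $i\le d$. Since $\sum_l2^lb_{2^l}^2\le2\|b\|_2^2$,
$$
|\hat{\mathcal N}-\mathcal N(\theta)|\le\sup_{b\in\mathcal B}\sum_lb_{2^l}\,\bar\eta_l\le\sqrt2\,\mathrm{Lip}(\mathcal N)\Big(\sum_l2^{-l}\bar\eta_l^2\Big)^{1/2}.
$$
The last sum does not depend on $\mathcal N$. By (19), its conditional expectation is at most $CK^5$. Markov's inequality completes the proof. ∎
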